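# Co-design over State-Dependent Fading Channels for Arbitrary Linear Plants: Computable without Acknowledgements, Undecidable with Perfect Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A factory vehicle, modeled as a finite Markov decision process (MDP), can shadow the wireless link of a control loop, so its motion and the transmission power have to be chosen together. Existing methods optimize stationary policies under sufficient stability conditions. This paper finds the exact limits of the problem for an arbitrary linear closed loop and any moment order, over all history-dependent policies that do not observe packet outcomes. Every outcome is assumed to have positive probability in every state. The best moment growth rate is shown to be the worst risk-sensitive value among the weighted geometric means of finitely many subsystems. When this rate is negative and the MDP is irreducible and aperiodic under random actions, the least average cost of safety is a limit of linear programs, with explicit error bounds. For rational data, both quantities are computable to any accuracy. For a fixed plant, a fixed lower bound on the outcome probabilities and an even moment order, the time is polynomial in the size of the MDP, the inverse accuracy and, for the cost, the inverse stability margin. In contrast, if the policy receives perfect acknowledgements, then the existence of a safe policy is undecidable and the best rate cannot be approximated, even with one link and two power levels.

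**Index Terms.** Networked control, state-dependent fading, moment stability, risk-sensitive control, random matrix products, computability.

## I. Introduction

### A. Background and Motivation

Hu, Wang, Orlik, Koike-Akino and Guo [1] observed that shadow fading in a factory can itself be controlled. A forklift that blocks the link of a robot arm can be routed elsewhere, at a price. They model the forklift by an MDP and let the dropout probability, which lies strictly between zero and one, depend on the MDP state and on the transmission power. They then ask for the cheapest policy that keeps the arm stochastically safe. Their policies may use the whole history of the MDP, but do not see which packets arrived.

Three questions follow. When does a safe policy exist? What is its least cost? Can the answers be computed? The method of [1] restricts the policy to be stationary and replaces safety by a sufficient condition, so it does not settle these questions even for linear plants.

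There is a reason to expect a negative answer to the last question. The policy steers a product of noncommuting matrices, and the least growth rate of such a product is in general not computable [8]. This paper shows that the two features of the model just mentioned, random outcomes and a policy that does not see them, remove this obstacle. Neither feature can be dropped.

### B. Related Work

Estimation and power control over fading processes that cannot be steered are studied in [4], [5]. Hu and Tamba [2], [3] extend [1] to correlated channels. In [3] they treat average cost, again with sufficient stability conditions and stationary policies, and obtain suboptimal policies from a linear program. For a given stationary policy, mean-square stability is a classical spectral radius test [6]. Wu et al. [7] synthesize stationary policies for MDP-switched linear systems through bilinear matrix inequalities and convex sufficient conditions. None of these works gives a converse that covers all policies.

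Two extreme cases are well understood. If the policy selects the matrices exactly, the best rate is the lower spectral radius, which is neither approximable [8] nor continuous [10]. Stabilizability by feedback switching is also undecidable [9]. Continuity can be recovered under invariant cone conditions [10], [11]. If there is no control, the rate is the $p$-radius, which Morris proved computable [12]. The present problem has both control and noise, and no cone, commutativity, invertibility or irreducibility condition is placed on the plant.

For a scalar plant the safety question is a risk-sensitive MDP [16]. See [17] for its relation to spectral radius minimization and [18] for risk-sensitive constraints.

The proofs borrow several ideas:

- Inserting a short connecting word into a matrix product follows Feng [13].
- The spanning property of primitive matrix families comes from [14], [15].
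- The adaptive weights combine Blackwell's approachability principle [19] with the fixed-share update [20].
- Switching rarely from an economical policy to a protective one appears in [21], [22].
- The undecidability proof uses Mihailova's subgroup construction and the Fox derivative [24].

### C. Contribution

The first contribution is an exact safety criterion for arbitrary linear plants (Theorem III.4). A horizon-$n$ calculation determines the best growth rate to within $C/n$, where $C$ does not depend on the MDP. In particular, a finite calculation can certify that no policy, with any amount of memory, is safe.

The second contribution is the least average cost of safety, under a connectivity assumption on the MDP (Theorem IV.3). It is approached by linear programs and by finite-memory policies. Both limits are computable, and for a fixed plant, outcome bound and even moment order they can be approximated in polynomial time (Theorem IV.5).

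The third contribution is that perfect acknowledgements make the safety question undecidable (Theorem V.1). Acknowledgements that are flipped with any positive probability leave the limits computable.

Section II gives the model. Sections III and IV treat safety and efficiency, and Section V treats acknowledgements. Section VI solves an example in which no stationary policy is safe. Section VII concludes, and the longer proofs are in the Appendix.

**Notations.** The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $\rho(\cdot)$ is the spectral radius. Inequalities between vectors are componentwise, and $\preceq$ is the semidefinite order. The all-ones vector is $\mathbf 1$, and $\Delta$ is the probability simplex in $\mathbb R^m$. The integral of $f$ against a measure $\mu$ is $\mu(f)$.

## II. System Model

### A. The Networked Control System

At the transmission instants, the closed loop satisfies

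$$z_{k+1}=F_{\gamma_k}z_k+w_k,\qquad z_k\in\mathbb R^d. \tag{1}$$

The state $z_k$ collects the plant, controller and network error variables, and $w_k$ is a bounded disturbance. The outcome $\gamma_k$ lies in a finite set $\Gamma$. For one link, $\Gamma=\{0,1\}$, with $1$ denoting delivery. For several links or loops, $\gamma_k$ lists the packets delivered.

The real matrices $F_\gamma$ are arbitrary. Write $\Phi_{k,l}=F_{\gamma_{l-1}}\cdots F_{\gamma_k}$, and $F_\omega$ for the product along an outcome word $\omega$. If all products of length $d$ vanish, every policy is safe. We exclude this trivial case.

### B. The Vehicle

The vehicle is a finite MDP $\mathcal M=(S,A,P,c)$. An action specifies both a move and a power level, and $c(s,a)\in[0,1]$ is their joint cost. A *path* of length $n$ is a sequence $U=(s_0,a_0,\dots,a_{n-1},s_n)$ whose transitions have positive probability. Its total cost is $c(U)$. The infinite path is denoted by $\mathbf U$.

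A *policy* $\pi$ draws $a_k$ from a distribution that depends on $(s_0,a_0,\dots,s_k)$. Expectation under $\pi$ from $s_0=s$ is $\mathbb E^\pi_s$.

### C. The State-Dependent Channel

Given the past and the transition $u_k=(s_k,a_k,s_{k+1})$, the outcome $\gamma_k$ has law $q(\cdot\mid u_k)$. Since the policy does not see the outcomes, they are independent given $\mathbf U$. The following is assumed throughout.

**Assumption II.1.** There is $\epsilon>0$ such that $q(\gamma\mid u)\ge\epsilon$ for all $\gamma$ and $u$.

For one link, this is the condition in [1] that outage probabilities lie in $(0,1)$. Fix a moment order $p>0$.

**Definition II.2.** A policy $\pi$ is *safe* if there are $K,\lambda>0$ such that $\mathbb E^\pi_s\|\Phi_{k,l}\|^p\le Ke^{-\lambda(l-k)}$ for all $s$ and all $k\le l$.

For $p\ge1$, a safe policy gives $\mathbb E|z_k|\le K'(e^{-\lambda k/p}|z_0|+\bar w)$ whenever $|w_j|\le\bar w$ for all $j$. With Markov's inequality, this yields at the transmission instants the bounds in expectation and in probability that are sought in [1].

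The best growth rate and the least cost are

$$\Lambda^*=\lim_{n\to\infty}\frac1n\log M_n,\qquad M_n=\max_s\min_\pi\mathbb E_s^\pi\|\Phi_{0,n}\|^p, \tag{2}$$

$$J^*=\inf_{\pi\text{ safe}}J(\pi),\qquad J(\pi)=\max_s\limsup_{n\to\infty}\frac1n\sum_{k<n}\mathbb E^\pi_s\,c(s_k,a_k). \tag{3}$$

**Proposition II.3.** The limit (2) exists, and a safe policy exists if and only if $\Lambda^*<0$. If $\Lambda^*\ge0$ and $w=0$, no policy achieves $\mathbb E|z_n|^p\to0$ from all initial conditions.

*Proof.* Concatenating optimal policies gives $M_{n+n'}\le M_nM_{n'}$. Hence the limit exists and $M_n\ge e^{n\Lambda^*}$ for all $n$, which proves the claims for $\Lambda^*\ge0$. For any $\lambda>\Lambda^*$, choose $n$ with $M_n\le e^{\lambda n}$ and repeat an optimal $n$-step policy. This gives $\mathbb E^\pi_s\|\Phi_{k,l}\|^p\le Ke^{\lambda(l-k)}$. ∎

**Remark II.4 (Nonlinear plants).** Consider the hybrid system of [1], with state $x$, network error $e$ and a constant transmission interval $T$. Suppose that functions $V_x$ and $V_e$, comparable to $|x|$ and $|e|$, satisfy

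$$\tfrac{d}{dt}(V_x,V_e)^\top\le \mathsf N\,(V_x,V_e)^\top+\mathsf b\,|w|$$

between transmissions, where $\mathsf N$ has nonnegative off-diagonal entries. Then $(V_x,V_e)$ is dominated by a solution of (1) with $F_\gamma=e^{T\mathsf N}\operatorname{diag}(1,1-\gamma)$. For $w=0$, the linear system with flow matrix $\mathsf N$ attains this bound. The results below are therefore sufficient for each such plant and exact for the class as a whole.

## III. Stochastic Safety

Definition (2) gives upper bounds on $\Lambda^*$, but no indication of how close they are. To obtain lower bounds, we first split the plant into subsystems.

**Lemma III.1.** There are an integer $h\ge1$ and a basis of $\mathbb C^d$ in which all $F_\omega$, $\omega\in\Gamma^h$, are block upper triangular, with diagonal blocks $F^{(1)}_\omega,\dots,F^{(m)}_\omega$, and the following holds. For each $i$, the matrices $F^{(i)}_\omega$, $\omega\in\Gamma^h$, either all vanish or span the full matrix space of their size.

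*Proof.* See Appendix A. ∎

Call $h$ consecutive steps a *frame*. In Sections III and IV and their proofs, all path lengths are multiples of $h$. For a nonzero block and a path $U$ of length $n$, define

$$f_i(U)=\log\mathbb E\big[\|F^{(i)}_{\gamma_0\cdots\gamma_{n-1}}\|^p\,\big|\,U\big]. \tag{4}$$

Some block is nonzero, since otherwise the $F_\gamma$ would generate a nilpotent algebra, which is the excluded case. For a zero block, let $f_i$ be a copy of the function of a nonzero block. Put $f=(f_1,\dots,f_m)$.

**Lemma III.2.** There is $C\ge1$, depending only on the matrices $F_\gamma$, on $p$ and on $\epsilon$, such that for every $i$, every path $U$ of length $n$ and every continuation $U'$,

$$f_i(U)+f_i(U')-C\le f_i(UU')\le f_i(U)+f_i(U'), \tag{5}$$

$$|f_i(U)|\le Cn,\qquad f_i(U)\le C+\log\mathbb E\big[\|\Phi_{0,n}\|^p\mid U\big]. \tag{6}$$

*Proof.* See Appendix B. ∎

The lower bound in (5) says that the vehicle cannot arrange large cancellations between distant parts of the product.

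The subsystems may want different things from the vehicle, and they feed one another through the off-diagonal blocks. The next lemma deals with both effects. Cut $\mathbf U$ into *segments* $U_0,U_1,\dots$ of length $n$.

**Lemma III.3.** For each $n$ there are a constant $K$, a finite subset of $\Delta$, and a recursion $\alpha_{t+1}=\psi(\alpha_t,U_t)$ on that subset such that, for every $\mathbf U$ and all $j\le l$,

$$\mathbb E\big[\|\Phi_{jn,ln}\|^p\mid\mathbf U\big]\le K\exp\sum_{t=j}^{l-1}\big(\alpha_t\cdot f(U_t)+1\big). \tag{7}$$

*Proof.* See Appendix C. ∎

The weight $\alpha_t$ is known before segment $t$ starts, so the vehicle can respond to it. For $\alpha\in\Delta$, the quantity $e^{\alpha\cdot f(U)}$ is a weighted geometric mean of the subsystem moments. With $U$ of length $n$, define

$$V_n(\alpha)=\max_s\min_\pi\mathbb E^\pi_s\,e^{\alpha\cdot f(U)},\qquad \Lambda(\alpha)=\lim_{n\to\infty}\frac1n\log V_n(\alpha).$$

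For an $n$-step policy $\pi$, let $G^\pi_\alpha$ be the matrix with entries $G^\pi_\alpha(s,s')=\mathbb E^\pi_s[e^{\alpha\cdot f(U)}1_{\{s_n=s'\}}]$. Set

$$\rho_n(\alpha)=\min_\pi\rho(G_\alpha^\pi),\qquad \Lambda_n=\frac1n\max_{\alpha\in\Delta}\log\rho_n(\alpha).$$

**Theorem III.4.** Under Assumption II.1, for every finite MDP and every $p>0$,

$$\Lambda^*=\max_{\alpha\in\Delta}\Lambda(\alpha). \tag{8}$$

Moreover, for every positive multiple $n$ of $h$,

$$\Lambda_n-\frac Cn\le\Lambda^*\le\Lambda_n. \tag{9}$$

*Proof.* See Appendix D. ∎

**Remark III.5.** By (8), the plant can be made safe exactly when each weighted geometric mean can be made to decay, with a different policy allowed for each weight. It is not enough to examine the subsystems one at a time: in Section VI the maximum lies in the interior of $\Delta$.

## IV. Safety and Efficiency: A Convergent Sequence of Linear Programs

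### A. The Least Cost of Safety

**Assumption IV.1.** When actions are chosen uniformly at random, the chain on $S$ is irreducible and aperiodic.

This holds, for instance, if the vehicle can reach every region from every other and can wait in one of them.

Let $\mathcal K_n$ be the cone of nonnegative measures $y$ on paths of length $n$ whose prefix marginals satisfy

$$y(s_0,\dots,s_k,a_k,s_{k+1})=y(s_0,\dots,s_k,a_k)\,P(s_{k+1}\mid s_k,a_k),\qquad k<n.$$

These are exactly the measures generated by an initial measure and an $n$-step policy. Let $\mathcal P_n\subset\mathcal K_n$ be the polytope of probability measures under which $s_0$ and $s_n$ have the same law.

**Problem IV.2.** For $b\in\mathbb R$, solve the linear program

$$J_n(b)=\min\Big\{\tfrac1n\,\mu(c):\ \mu\in\mathcal P_n,\ \ \mu(f_i)\le b\ \text{ for }i=1,\dots,m\Big\}. \tag{10}$$

**Theorem IV.3.** Let Assumptions II.1 and IV.1 hold, and suppose $\sigma=-\Lambda^*>0$. For every multiple $n$ of $h$ with $n>C/\sigma$,

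$$J_n(C)\le J^*\le J_n(0)\le J_n(C)+\frac{C}{n\sigma}. \tag{11}$$

For every $\delta>0$, some safe finite-memory policy has cost at most $J^*+\delta$.

*Proof.* See Appendix E. ∎

**Remark IV.4.** Feasibility depends on exponential moments of $f$, but (10) constrains only its mean. Rare unfavorable vehicle paths thus affect whether safety is possible, but add nothing to its average cost.

The average criterion is that of [3]. The discounted problem of [1], taken over all policies, is settled by Theorem III.4 alone. It is infeasible if $\Lambda^*\ge0$. Otherwise its infimum is the unconstrained optimum, because a safe policy can be started after an arbitrarily long initial period.

### B. Computation

**Theorem IV.5.** Let Assumption II.1 hold, and let $p$ and all data be rational.

1. There is an algorithm that, given the data and $\delta>0$, computes $\Lambda^*$ to within $\delta$. If Assumption IV.1 holds and $\Lambda^*<0$, it also computes $J^*$ to within $\delta$.
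2. Fix the matrices $F_\gamma$, the bound $\epsilon$ and an even integer $p$. Then the time for $\Lambda^*$ is polynomial in $1/\delta$ and the encoding length of $(\mathcal M,q)$. The time for $J^*$ is polynomial in these and $1/|\Lambda^*|$.

*Proof.* See Appendix F. ∎

In particular, the existence of a safe policy can be decided for every instance with $\Lambda^*\ne0$.

## V. The Effect of Acknowledgements

Assumption II.1 cannot be removed from Theorem IV.5. If each action determines the outcome, then $e^{\Lambda^*/p}$ is the lower spectral radius of the matrices, which is not approximable [8]. This section shows that the restriction on information cannot be removed either.

Let $\Lambda^{\rm ack}$ be defined by (2), with policies that also see $\gamma_0,\dots,\gamma_{k-1}$. Proposition II.3 holds for these policies, with the same proof.

**Theorem V.1.** Fix a rational $p>0$. There are a dimension $d$ and a constant $\delta_0>0$ with the following property. Consider one link and an MDP with one state and two power levels, whose dropout probabilities are $\epsilon$ and $1-\epsilon$. No algorithm, given a rational $\epsilon\in(0,\frac12)$ and $F_0,F_1\in\mathbb Q^{d\times d}$, distinguishes between these two cases:

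- (a) $\Lambda^{\rm ack}\le-\delta_0$.
- (b) Some $z_0\ne0$ satisfies $|\Phi_{0,n}z_0|\ge|z_0|/\sqrt3$ for every $n$ and every outcome sequence.

This remains true when $F_0$ is invertible and $F_0^{-1}F_1$ is a projection, so that a delivery resets part of the state.

*Proof.* See Appendix G. ∎

In case (b) no policy is safe, whatever it observes. The undecidability therefore persists if the policy also sees the plant state.

**Remark V.2 (Noisy acknowledgements).** Suppose the policy receives a report $o_k$ of $\gamma_k$ through a finite memoryless channel with $\Pr\{o\mid\gamma\}\ge\epsilon'>0$ for all $o$ and $\gamma$. Append the latest report to the MDP state. By Bayes' rule, the enlarged model satisfies Assumption II.1 with constant $\epsilon\epsilon'$, and Assumption IV.1 is preserved. Theorems III.4, IV.3 and IV.5 then apply.

## VI. An Example

Take $p=1$ and

$$F_\gamma=2\begin{bmatrix}0&1\\1&0\end{bmatrix}\begin{bmatrix}1&0\\0&1-\gamma\end{bmatrix}.$$

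The vehicle moves between a clear region and a shadowing region. The dropout probabilities are $0.1$ and $0.4$, the high-power values used in [1]. The vehicle may stay in the shadowing region at no cost. A step in the clear region costs $1$, and the vehicle must leave that region after one step.

Here $F_{\gamma_1}F_{\gamma_0}=4\operatorname{diag}(1-\gamma_1,1-\gamma_0)$, so $h=m=2$. Odd steps contribute to $f_1$ and even steps to $f_2$. A step contributes $\log0.4$ in the clear region and $\log1.6$ otherwise. Each frame has at most one clear step, and the vehicle can place it always on the parity with the larger weight. Hence

$$\Lambda(\alpha)=\tfrac12\big(\log1.6-\max(\alpha_1,\alpha_2)\log4\big),\qquad\Lambda^*=\Lambda(\tfrac12,\tfrac12)=\tfrac12\log0.8<0.$$

With $b=0$, the constraints in (10) require a fraction $\log_41.6$ of the steps of each parity to be clear. The stationary path law with this visit frequency meets both constraints with equality. Thus $J^*=\log_41.6\approx0.339$.

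However, no stationary policy is safe. Suppose the vehicle leaves the shadowing region with probability $x$. Starting there, it is there again two steps later with probability $x+(1-x)^2\ge\frac34$. Therefore $\mathbb E\|\Phi_{0,2k}\|\ge(1.6\cdot\frac34)^k=1.2^k$.

## VII. Conclusion

For linear plants over the channel of [1], with policies that do not see packet outcomes, the best moment growth rate has an exact characterization and can be computed to any accuracy. The same holds for the least average cost when safety is achievable and Assumption IV.1 holds. Perfect acknowledgements make even feasibility undecidable.

The feedback controller has been held fixed, as in [1], and nonlinear plants are covered only through Remark II.4. The algorithm does not decide the boundary case $\Lambda^*=0$, and the degree of its polynomial running time depends on the plant. Optimizing the feedback gains together with the policy remains open.

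## Appendix

### A. Proof of Lemma III.1

For each $j\ge1$, consider a longest chain of subspaces of $\mathbb C^d$ that are invariant under all $F_\omega$, $\omega\in\Gamma^j$. Choose $j=h_0$ to maximize this length, and take a basis adapted to the chain. The chain is also invariant under words of length $jh_0$, and by the choice of $h_0$ it cannot be refined for them. So for all $i$ and $j$, the matrices $F^{(i)}_\omega$, $\omega\in\Gamma^{jh_0}$, have no common nontrivial invariant subspace.

A block of size one either vanishes for every $j$ or spans for every $j$. For larger blocks we use the following result of Evans and Høegh-Krohn [14]; see also [15, Prop. 3].

> Let $B_1,\dots,B_r$ be complex matrices of size at least two with no common nontrivial invariant subspace, and let $\mathcal E(X)=\sum_kB_kXB_k^*$. Then the spectral radius $\rho$ of $\mathcal E$ is positive and is a simple eigenvalue. Both $\mathcal E$ and its adjoint have positive definite eigenvectors for it. Every eigenvalue of modulus $\rho$ is $\rho$ times a root of unity.

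Form $\mathcal E$ from the matrices $F^{(i)}_\omega$, $\omega\in\Gamma^{h_0}$. The result applies to every power $\mathcal E^j$, so $\rho^j$ is always a simple eigenvalue of $\mathcal E^j$. Hence $\rho$ is the only eigenvalue of $\mathcal E$ of modulus $\rho$, and $(\mathcal E/\rho)^j$ converges to a map $X\mapsto\operatorname{tr}(YX)Z$ with $Y,Z\succ0$. In terms of Choi matrices,

$$\rho^{-j}\sum_{\omega\in\Gamma^{jh_0}}\operatorname{vec}(F^{(i)}_\omega)\operatorname{vec}(F^{(i)}_\omega)^*\longrightarrow Y^\top\otimes Z\succ0.$$

The matrices in this sum therefore span for all large $j$. Take $h=jh_0$ with $j$ large enough for every block. ∎

### B. Proof of Lemma III.2

It suffices to treat a nonzero block $i$. By the spanning property, there is $\kappa>0$ such that every matrix of norm one is a combination of the $F_\omega^{(i)}$, $\omega\in\Gamma^h$, whose coefficients have absolute sum at most $1/\kappa$. For any $X$ and $Y$, some rank-one matrix $E$ of norm one satisfies $\|YEX\|=\|Y\|\|X\|$. Expanding $E$ gives

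$$\max_{\omega\in\Gamma^h}\|YF^{(i)}_\omega X\|\ge\kappa\|Y\|\|X\|. \tag{12}$$

The upper bound in (5) follows from submultiplicativity of the norm and conditional independence.

For the lower bound, let $U''$ be $U'$ without its first frame, and set $f_i(U'')=0$ if $U''$ is empty. Condition on the outcomes along $U$ and $U''$, and let $X$ and $Y$ be the corresponding products. With probability at least $\epsilon^h$, the outcome word on the remaining frame attains the maximum in (12). Hence

$$e^{f_i(UU')}\ge\epsilon^h\kappa^pe^{f_i(U)}e^{f_i(U'')}.$$

With $M=\max_{\omega\in\Gamma^h}\|F^{(i)}_\omega\|$, we also have $e^{f_i(U')}\le M^pe^{f_i(U'')}$. This proves (5) for any $C\ge\log(M^p\epsilon^{-h}\kappa^{-p})$.

On one frame, $\epsilon^hM^p\le e^{f_i}\le M^p$. Together with (5), this gives the first bound in (6) after enlarging $C$. The second holds because the norm of a diagonal block is at most $\|\Phi_{0,n}\|$ times the condition number of the basis. ∎

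### C. Proof of Lemma III.3

Put $B=Cn$ and $\eta=\min\{1,1/p,1/B^2\}$. Choose an integer $N$ with $1-2m/N\ge e^{-\eta/2}$.

*The recursion.* Round $\beta\in\Delta$ as follows. Take the integers $\lfloor(N-2m)\beta_i\rfloor+2$, whose sum is at most $N$. Increase the first until the sum is $N$, and divide by $N$. The result $[\beta]$ lies in a finite subset of $\Delta$ and satisfies

$$[\beta]_i\ge1/N,\qquad[\beta]_i\ge e^{-\eta/2}(\beta_i+1/N). \tag{13}$$

Let $\alpha_0$ be any rounded vector, and define

$$R_t=\sum_i\alpha_{t,i}e^{\eta f_i(U_t)},\qquad\beta_{t,i}=\frac{\alpha_{t,i}e^{\eta f_i(U_t)}}{R_t},\qquad\alpha_{t+1}=[\beta_t].$$

Since $|f_i(U_t)|\le B$, we have $R_t\ge e^{-B}$. Hoeffding's lemma gives

$$\log R_t\le\eta\,\alpha_t\cdot f(U_t)+\tfrac12\eta^2B^2\le\eta\big(\alpha_t\cdot f(U_t)+\tfrac12\big). \tag{14}$$

*The estimate.* For a random matrix $Z$, write $\langle Z\rangle=(\mathbb E[\|Z\|^p\mid\mathbf U])^\eta$. This functional is subadditive. For $p\ge1$ this follows from Minkowski's inequality and $p\eta\le1$. For $p<1$ it follows from subadditivity of $x^p$ and $x^\eta$. It is also submultiplicative on conditionally independent factors.

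Multiply the basis vectors of block $i$ by $\varsigma^i$, with $\varsigma>0$ small. The diagonal blocks are unchanged and the off-diagonal blocks shrink. There are finitely many products of length $n$, so we can choose $\varsigma$ such that each of their off-diagonal blocks satisfies $\|\cdot\|^{p\eta}\le e^{-B}/N$.

Fix $j$. For $t\ge j$, let $y_{t,i}$ be the value of $\langle\cdot\rangle$ on the $i$th block row of $\Phi_{jn,tn}$ in this basis. Then

$$y_{t+1,i}\le e^{\eta f_i(U_t)}y_{t,i}+\frac{e^{-B}}N\sum_{i'}y_{t,i'}.$$

If $y_t\le Y_t\alpha_t$ for a scalar $Y_t$, this inequality and (13) give

$$y_{t+1,i}\le Y_tR_t(\beta_{t,i}+1/N)\le Y_tR_te^{\eta/2}\alpha_{t+1,i}.$$

Initially $y_j=\mathbf 1\le N\alpha_j$. By induction and (14),

$$\sum_iy_{l,i}\le N\exp\Big(\eta\sum_{t=j}^{l-1}\big(\alpha_t\cdot f(U_t)+1\big)\Big).$$

The left side bounds $\langle\Phi_{jn,ln}\rangle$ in the rescaled basis. Raising to the power $1/\eta$ and returning to the original basis gives (7). ∎

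### D. Proof of Theorem III.4

By (5), $V_n(\alpha)$ is submultiplicative in $n$, so $\Lambda(\alpha)$ exists. By (6), the functions $\frac1n\log V_n$ are bounded by $C$ and are $C$-Lipschitz in the $\ell^1$ norm. Their convergence to $\Lambda$ is therefore uniform on $\Delta$, and $\Lambda$ is continuous.

*Proof of (8).* The second bound in (6) gives $V_n(\alpha)\le e^CM_n$. Hence $\Lambda(\alpha)\le\Lambda^*$ for every $\alpha$.

Conversely, run the recursion of Lemma III.3, and in segment $t$ use a policy that is optimal for $V_n(\alpha_t)$ from the current state. Taking conditional expectations in (7), one segment at a time, gives

$$M_{ln}\le K\big(e\max_\alpha V_n(\alpha)\big)^l.$$

Thus $\Lambda^*\le\frac1n+\max_\alpha\frac1n\log V_n(\alpha)$. Letting $n\to\infty$ proves (8).

*Proof of (9).* Fix $n$ and $\alpha$. For $x\ge0$, let $Tx=\min_\pi G^\pi_\alpha x$ componentwise. One policy attains all the components, because it sees $s_0$. The map $T$ is monotone and positively homogeneous, so $\tau=\lim_k\|T^k\mathbf 1\|_\infty^{1/k}$ exists. By dynamic programming,

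$$(T^k\mathbf 1)(s)=\min_\pi\mathbb E^\pi_s\exp\sum_{t<k}\alpha\cdot f(U_t).$$

Now (5) gives $e^{-Ck}\|T^k\mathbf 1\|_\infty\le V_{kn}(\alpha)\le\|T^k\mathbf 1\|_\infty$. Therefore

$$\log\tau-C\le n\Lambda(\alpha)\le\log\tau.$$

It remains to show that $\tau=\rho_n(\alpha)$. Since $T^k\mathbf 1\le(G^\pi_\alpha)^k\mathbf 1$ for every $\pi$, we have $\tau\le\rho_n(\alpha)$. For $\lambda>\tau$, choose $k\ge1$ with $T^k\mathbf 1\le\lambda^k\mathbf 1$, and put $x=\min_{0\le j<k}\lambda^{-j}T^j\mathbf 1$. Then $x>0$, and monotonicity gives $Tx\le\lambda x$. The policy that attains $Tx$ has $G^\pi_\alpha x\le\lambda x$, so $\rho_n(\alpha)\le\lambda$.

Maximizing over $\alpha$ and using (8) proves (9). ∎

### E. Proof of Theorem IV.3

*Step 1: the lower bound.* Suppose $\mathbb E^\pi_s\|\Phi_{0,N}\|^p\le Ke^{\lambda N}$ for all $N$. By (5), (6) and Jensen's inequality,

$$\sum_{t<k}\mathbb E^\pi_sf_i(U_t)\le Ck+C+\log K+\lambda kn.$$

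The average of the laws of $U_0,\dots,U_{k-1}$ lies in $\mathcal K_n$, and its initial and final marginals differ by at most $1/k$ at each state. Any limit point $\mu$ of these averages satisfies

$$\mu\in\mathcal P_n,\qquad\mu(f_i)\le C+n\lambda\ \text{ for all }i,\qquad\mu(c)\le nJ(\pi).$$

Taking $\pi$ safe and $\lambda=0$ gives $J_n(C)\le J^*$.

*Step 2: the gap.* Apply Step 1 to the policies in the proof of Proposition II.3, and let $\lambda\downarrow\Lambda^*$. By compactness, some $\mu^\circ\in\mathcal P_n$ has $\mu^\circ(f_i)\le C-n\sigma<0$ for all $i$.

Let $b\ge0$ satisfy $C+2b\le n\sigma$. Mix an optimizer for $J_n(C+b)$ with $\mu^\circ$, giving $\mu^\circ$ the weight $(C+2b)/(n\sigma)$. The mixture is feasible at level $-b$. Since $c\in[0,1]$,

$$J_n(-b)\le J_n(C+b)+\frac{C+2b}{n\sigma}. \tag{15}$$

The case $b=0$ is the last inequality in (11).

*Step 3: nominal and protective policies.* Fix $\delta>0$. Mix an optimizer for $J_n(0)$ with a small amount of $\mu^\circ$, and then with a still smaller amount of the stationary path law of the uniformly random policy. This gives $\mu\in\mathcal P_n$ with full support, with $\mu(f_i)<0$ for all $i$, and with $\mu(c)/n<J_n(0)+\delta$.

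Repeat the $n$-step policy that generates $\mu$, and call this the *nominal* policy. By Assumption IV.1, the states at multiples of $n$ form an irreducible chain. Its stationary law is the initial marginal of $\mu$. By the ergodic theorem and (5), for every large multiple $L$ of $n$, the nominal path $U$ of length $L$ satisfies

$$\mathbb E_sf_i(U)\le-4,\qquad\mathbb E_sc(U)\le L\big(J_n(0)+\delta\big)\qquad\text{for all }s,i.$$

By (8) and the uniform convergence in Appendix D, we can also require $V_L(\alpha)\le e^{-4}$ for all $\alpha$. Fix such an $L$. Call a policy that is optimal for $V_L(\alpha)$ *protective* for $\alpha$.

*Step 4: switching between them.* Apply Lemma III.3 with segments of length $L$. Define the integers

$$\xi_t=\lceil\alpha_t\cdot f(U_t)\rceil+1.$$

Both $|\xi_t|$ and $|\xi_t+1|$ are at most $B=CL+3$. For an integer $H\ge B+3$, keep the counter

$$r_0=0,\qquad r_{t+1}=\min\big\{2H,\ \max\{0,\ r_t+\xi_t+1\}\big\}.$$

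In segment $t$, use the nominal policy if $r_t<H$, and the protective policy for $\alpha_t$ otherwise. The resulting policy $\pi$ stores only $\alpha_t$, $r_t$ and the current segment, so it has finite memory.

Let $\mathbb E_t$ denote expectation given the path up to the start of segment $t$. In a protective segment, $\mathbb E_te^{\xi_t}\le e^{-2}$. In both kinds of segment, $\mathbb E_t\xi_t\le-2$.

*Step 5: safety.* Let $g(r)=e^{-r}+e^{-2H}$. Since $r_{t+1}\ge\min\{2H,r_t+\xi_t+1\}$,

$$e^{\xi_t}g(r_{t+1})\le e^{-1}e^{-r_t}+2e^{\xi_t-2H}.$$

In a protective segment, the last term has conditional mean at most $2e^{-2}e^{-2H}$. In a nominal segment, it is at most $2e^{B-2H}\le2e^{-3}e^{-r_t}$. Both $2e^{-2}$ and $e^{-1}+2e^{-3}$ are less than $\frac12$, so in either case

$$\mathbb E_t\big[e^{\xi_t}g(r_{t+1})\big]\le\tfrac12g(r_t).$$

Iterating, and using $e^{-2H}\le g\le2$, gives

$$\mathbb E\exp\sum_{t=j}^{l-1}\xi_t\le2e^{2H}2^{-(l-j)}.$$

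By (7), $\pi$ is safe. Incomplete segments at the two ends of a time window only change the constant.

*Step 6: cost.* From $r_{t+1}^2\le(r_t+\xi_t+1)^2$ we get

$$\mathbb Er_{t+1}^2\le\mathbb Er_t^2-2\,\mathbb Er_t+B^2.$$

Summing gives $\frac1k\sum_{t<k}\mathbb Er_t\le B^2/2$. By Markov's inequality, the expected fraction of protective segments is at most $B^2/(2H)$. Hence

$$J(\pi)\le J_n(0)+\delta+\frac{B^2}{2H}.$$

Letting $H\to\infty$ and then $\delta\to0$ proves $J^*\le J_n(0)$, which completes (11). Since (11) implies $J_n(0)\to J^*$, the policies just constructed also prove the last assertion. ∎

### F. Proof of Theorem IV.5

*The constants.* The chain in Appendix A can be chosen over the field of algebraic numbers. By Burnside's theorem, its blocks remain irreducible over $\mathbb C$, so the rest of that proof is unchanged. A search over $h$ and over algebraic bases therefore finds a decomposition as in Lemma III.1. Expressing the matrix units in terms of the $F_\omega^{(i)}$ gives a valid $\kappa$, and Appendix B then gives $C$. The implied constants below are computable and depend only on the $F_\gamma$, $p$ and $\epsilon$.

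*Part 1.* Let $\hat f$ be an integer-valued function with $|\hat f_i-f_i|\le b$ on paths of length $n$. Evaluating the finite sum (4) numerically provides one with $b=1$.

A nonnegative matrix $G$ has $\rho(G)<\lambda$ if and only if some row vector $\nu\ge0$ satisfies $\nu\ge\mathbf 1^\top+\lambda^{-1}\nu G$. Hence $\rho_n(\alpha)<\lambda$ if and only if some $y\in\mathcal K_n$ satisfies the linear inequalities

$$\sum_{U:\,s_0=s}y(U)\ge1+\lambda^{-1}\sum_{U:\,s_n=s}y(U)\,e^{\alpha\cdot f(U)},\qquad s\in S. \tag{16}$$

We make three approximations, each of which changes $\max_\alpha\log\rho_n(\alpha)$ by $O(1)$.

- Replace $e^{\alpha\cdot f(U)}$ by a power of two within a factor $2$ of $e^{\alpha\cdot\hat f(U)}$. The error is at most $b+\log2$.
- Restrict $\alpha$ to $\Delta\cap n^{-1}\mathbb Z^m$. The error is at most $Cm$, because $\log\rho_n$ is $Cn$-Lipschitz.
- Restrict $\lambda$ to powers of two. Only $O(n)$ of these are needed, because $|\log\rho_n|\le Cn$.

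By (9), solving $n^{O(1)}$ systems of the form (16) determines $\Lambda^*$ to within $O(1/n)$.

If $\Lambda^*<0$, repeatedly halving the error determines $\sigma$ to within a factor $2$. Take $n>(C+2b)/\sigma$ and solve (10) at level zero with $\hat f$ in place of $f$. The value lies between $J_n(b)$ and $J_n(-b)$. So both this value and $J^*$ lie in $[J_n(C+b),J_n(-b)]$. By (15), they differ by at most $(C+2b)/(n\sigma)$.

*Part 2.* The horizons needed are $n=O(1/\delta)$ for $\Lambda^*$ and $n=O(1/(\delta\sigma))$ for $J^*$. The programs above have exponentially many variables in $n$, so we compress them. Replacing $F_\gamma$ by its Kronecker power of order $p/2$, we may assume $p=2$.

For a nonzero block $i$ and a one-frame path $u$, let

$$\mathcal L_u(X)=\sum_{\omega\in\Gamma^h}\Pr\{\omega\mid u\}\,F^{(i)}_\omega XF^{(i)*}_\omega.$$

If $U$ consists of the frames $u^1,\dots,u^k$, then $\operatorname{tr}\mathcal L_{u^k}\cdots\mathcal L_{u^1}(I)$ is the expected squared Frobenius norm of the block product. It lies between $e^{f_i(U)}$ and $d\,e^{f_i(U)}$.

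Applying (12) to rank-one projections, and then using the spectral decomposition of $X$, gives

$$\epsilon^h\kappa^2\operatorname{tr}(X)\,I\preceq\mathcal L_u(X)\preceq M^2\operatorname{tr}(X)\,I\qquad(X\succeq0).$$

So $X'=\mathcal L_u(X)$ has bounded condition number when $X\ne0$. It can therefore be rounded, in polynomial time, to a matrix $\hat X'=2^rY$ such that

$$e^{-1/n}X'\preceq\hat X'\preceq e^{1/n}X'.$$

Here $r$ is an integer and $Y$ is Hermitian, with Gaussian integer entries of modulus $O(n)$.

Start from $I$ and round after each frame, by a fixed deterministic rule. The maps $\mathcal L_u$ are linear and preserve $\preceq$, so the accumulated error is at most a factor $e$. Also $|r|=O(n)$ throughout. The rounded matrices of all blocks together thus take $n^{O(1)}$ values, and their final traces determine a function $\hat f$ with $b=2+\log d$.

Form the finite-horizon MDP whose state consists of the time, the path within the current frame, and the rounded matrices. Since $h$ is fixed, it has polynomial size. The approximate programs (10) and (16) use a path measure only through the marginal of $s_0$, the joint marginal of $(s_n,\hat f)$ and the total cost. These are linear in the state–action occupation measures of the new MDP. Those occupation measures are exactly the nonnegative solutions of its flow conservation equations [23]. Each program is therefore equivalent to a linear program of polynomial size, which can be solved in polynomial time. ∎

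### G. Proof of Theorem V.1

By the Novikov–Boone theorem [24], there is a finitely presented group $Q_0=\langle X_0\mid R\rangle$ with undecidable word problem. Given a word $v$ over $X_0$, we build an instance that satisfies (a) if $v=1$ in $Q_0$, and (b) otherwise.

*Step 1: an alphabet.* Let $X=X_0\cup\{y_1,y_2\}$ and $Q=\langle X\mid R\rangle$. This is the free product of $Q_0$ with the free group on $y_1,y_2$. Put

$$v_0=1,\qquad v_j=vy_jv^{-1}y_j^{-1}\quad(j=1,2).$$

If $v=1$ in $Q_0$, then $v_1=v_2=1$ in $Q$. Otherwise $v_1$ and $v_2$ freely generate a free subgroup of $Q$, by the normal form theorem for free products.

Let $\mathbb F$ be the free group on $X$ and one more generator $\tau$. The *letters* are the identity of $\mathbb F^3$, the following elements, and their inverses:

$$(x,x,x)\ \ (x\in X),\qquad(1,r,1),\ (1,1,r)\ \ (r\in R),$$

$$\mathsf a=(\tau,\tau,\tau),\qquad\mathsf b=(\tau^{-1},\,v_1\tau^{-1}v_1^{-1},\,v_2\tau^{-1}v_2^{-1}).$$

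We treat the letters as distinct symbols. Their number $D$ does not depend on $v$. For a word $\omega$ in the letters, let $(\omega_0,\omega_1,\omega_2)$ be its value in $\mathbb F^3$. Let $\ell(\omega)$ be the largest reduced length of the three components, and let $\nu(\omega)$ be the sum of the exponents of $\mathsf a$ and $\mathsf b$ in $\omega$.

*Step 2: if $v=1$, some word of length $4k$, with $k\ge1$, has trivial value and $\nu=2k$.* In this case each $v_j$ is a product of conjugates of relators and their inverses. So $g=(1,v_1,v_2)$ is the value of a word, of some length $k\ge1$, that does not use $\mathsf a^{\pm1}$ or $\mathsf b^{\pm1}$. Since $g\mathsf ag^{-1}=\mathsf b^{-1}$ in $\mathbb F^3$, the word $\omega^*=\mathsf b^kg\,\mathsf a^kg^{-1}$ has the required properties.

*Step 3: if $v\ne1$, then $\nu(\omega)\le5\ell(\omega)$ for every word $\omega$.* Let $u\mapsto\bar u$ be the homomorphism $\mathbb F\to Q$ that fixes $X$ and sends $\tau$ to $1$. Define the Fox derivative $\partial:\mathbb F\to\mathbb Z[Q]$ by

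$$\partial(uu')=\partial u+\bar u\,\partial u',\qquad\partial\tau=1,\qquad\partial x=0\quad(x\in X).$$

Then $\|\partial u\|_1$ is at most the reduced length of $u$.

The three components of any letter have the same image in $Q$, so each prefix of $\omega$ has a well-defined image in $Q$. Let $\phi_{\mathsf a}\in\mathbb Z[Q]$ be the sum, over the occurrences of $\mathsf a^{\pm1}$ in $\omega$, of $\pm$ the image of the preceding prefix. Define $\phi_{\mathsf b}$ in the same way. The product rule gives

$$\partial\omega_j=\phi_{\mathsf a}-\phi_{\mathsf b}\bar v_j,\qquad j=0,1,2.$$

Hence $\|\phi_{\mathsf a}-\phi_{\mathsf b}\|_1\le\ell(\omega)$, and $\|\phi_{\mathsf b}-\phi_{\mathsf b}\bar v_j\|_1\le2\ell(\omega)$ for $j=1,2$.

The graph on $Q$ with edges $\{g,g\bar v_j\}$, $j=1,2$, is a $4$-regular forest. A finite vertex set $E$ therefore has at least $2|E|$ boundary edges. Applying this to the level sets of $|\phi_{\mathsf b}|$ gives

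$$2\|\phi_{\mathsf b}\|_1\le\sum_{j=1}^2\|\phi_{\mathsf b}-\phi_{\mathsf b}\bar v_j\|_1\le4\ell(\omega).$$

So $\|\phi_{\mathsf b}\|_1\le2\ell(\omega)$ and $\|\phi_{\mathsf a}\|_1\le3\ell(\omega)$. The claim follows because $\nu(\omega)$ is the sum of the coefficients of $\phi_{\mathsf a}+\phi_{\mathsf b}$.

*Step 4: matrices.* There are a homomorphism $\varrho:\mathbb F\to SL_2(\mathbb Q)$ and a unit vector $\mathbf e$ such that $|\varrho(u)\mathbf e|\ge32^{|u|}$, where $|u|$ is the reduced length.

To construct them, assign two rational lines in the plane to each generator, with all lines distinct. Surround the lines by double cones that meet only at the origin, and choose $\mathbf e$ outside these cones. Let each generator act with eigenvalues $\lambda$ and $1/\lambda$ on its two lines. For a large rational $\lambda$, each generator or inverse sends every vector outside its contracting cone into its expanding cone, and stretches it by at least $32$. Induction along a reduced word gives the bound. The map $\varrho$ does not depend on $v$.

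Define the $6\times6$ matrices

$$L_\omega=2^{-\nu(\omega)}\operatorname{diag}\big(\varrho(\omega_0),\varrho(\omega_1),\varrho(\omega_2)\big).$$

They are multiplicative in $\omega$, and inverse letters give inverse matrices. If $v=1$, then $L_{\omega^*}=4^{-k}I$. If $v\ne1$, Step 3 gives

$$|L_\omega(\mathbf e,\mathbf e,\mathbf e)|\ge2^{-\nu(\omega)}32^{\ell(\omega)}\ge1\qquad\text{for all }\omega. \tag{17}$$

*Step 5: the plant.* List the matrices of the letters as $L_0,\dots,L_{D-1}$, with the identity last. Let $d=6D$ and write $z=(z^0,\dots,z^{D-1})$. Define

$$F_0z=(z^{D-1},z^0,\dots,z^{D-2}),\qquad F_1z=\Big(\sum_jL_jz^j,\,0,\dots,0\Big).$$

Then $F_0$ is orthogonal, and $F_0^{-1}F_1$ is a projection because $L_{D-1}=I$.

Call a run of dropouts followed by a delivery a *round*. On a state supported in component $0$, a round with $j$ dropouts acts as $L_{j\bmod D}$. If $v\ne1$, then (17) proves (b), with $z_0$ equal to $(\mathbf e,\mathbf e,\mathbf e)$ in component $0$ and zero elsewhere.

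*Step 6: a policy when $v=1$.* In the first round, use high power until a delivery. This moves the whole state into component $0$.

From then on, keep a list of letters to be applied. Initially the list is $\omega^*$ repeated forever, each copy read from right to left. If the head of the list is letter $j$, use low power for $j$ steps and high power afterwards, stopping as soon as the round ends. If the round applied the intended letter, delete it from the list. Otherwise, put the inverse of the applied letter at the head of the list. The acknowledgements tell the policy which letter was applied.

Call a step a *fault* if it is a delivery under low power or a dropout under high power. The number $N$ of faults in $n$ steps is binomial with parameters $n$ and $\epsilon$. A round has at most $D$ steps that are not faults, and a round without faults applies the intended letter.

Suppose the first round and $t$ further rounds are complete at time $n$. Then $t\ge(n-N)/D-2$. At most $N$ of these $t$ rounds applied a wrong letter, and at most $N$ were spent undoing wrong letters. Their combined effect is therefore a prefix of the periodic list of length at least $t-2N$, followed by at most $N$ uncorrected letters.

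Since $L_{\omega^*}=4^{-k}I$ and $\omega^*$ has length $4k$, a prefix of length $t'$ has norm at most a constant times $2^{-t'/2}$. With a rational $M\ge\max_j\|L_j\|$, we obtain

$$\|\Phi_{0,n}\|\le K\,2^{-n/(2D)}(4M)^N,$$

where $K\ge1$ does not depend on $n$ or on the outcomes. If the first round is incomplete, then $N=n$ and $\|\Phi_{0,n}\|=1$, so the bound still holds. Consequently,

$$\mathbb E\|\Phi_{0,n}\|^p\le K^p\,2^{-pn/(2D)}\big(1+\epsilon(4M)^p\big)^n.$$

For every input word $v$, compute $M$ and choose a rational $\epsilon\in(0,\frac12)$ with $1+\epsilon(4M)^p\le2^{p/(4D)}$. If $v=1$, then (a) holds with $\delta_0=p\log2/(4D)$. An algorithm that distinguished (a) from (b) would thus solve the word problem of $Q_0$. ∎

## References

[1] B. Hu, Y. Wang, P. Orlik, T. Koike-Akino, and J. Guo, "Co-design of safe and efficient networked control systems in factory automation with state-dependent wireless fading channels," arXiv:1708.06468, 2017.

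[2] B. Hu and T. A. Tamba, "Optimal co-design of industrial networked control systems with state-dependent correlated fading channels," arXiv:1807.07681, 2018.

[3] B. Hu and T. A. Tamba, "Co-design of optimal transmission power and controller for networked control systems under state-dependent Markovian channels," arXiv:2011.13980, 2020.

[4] D. E. Quevedo, A. Ahlén, and K. H. Johansson, "State estimation over sensor networks with correlated wireless fading channels," *IEEE Trans. Autom. Control*, vol. 58, no. 3, 2013.

[5] K. Gatsis, A. Ribeiro, and G. J. Pappas, "Optimal power management in wireless control systems," *IEEE Trans. Autom. Control*, vol. 59, no. 6, 2014.

[6] O. L. V. Costa, M. D. Fragoso, and R. P. Marques, *Discrete-Time Markov Jump Linear Systems*. Springer, 2005.

[7] B. Wu, M. Cubuktepe, F. Djeumou, Z. Xu, and U. Topcu, "Policy synthesis for switched linear systems with Markov decision process switching," arXiv:2001.00835, 2020.

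[8] J. N. Tsitsiklis and V. D. Blondel, "The Lyapunov exponent and joint spectral radius of pairs of matrices are hard—when not impossible—to compute and to approximate," *Math. Control Signals Systems*, vol. 10, 1997.

[9] R. M. Jungers and P. Mason, "On feedback stabilization of linear switched systems via switching signal control," arXiv:1601.08141, 2016.

[10] J. Bochi and I. D. Morris, "Continuity properties of the lower spectral radius," arXiv:1309.0319, 2013.

[11] R. Mohammadpour, "Lyapunov spectrum properties and continuity of the lower joint spectral radius," arXiv:2001.03958, 2020.

[12] I. D. Morris, "An inequality for the matrix pressure function and applications," arXiv:1507.00642, 2015.

[13] D.-J. Feng, "Lyapunov exponents for products of matrices and multifractal analysis. Part II: General matrices," *Israel J. Math.*, vol. 170, 2009.

[14] D. E. Evans and R. Høegh-Krohn, "Spectral properties of positive maps on C\*-algebras," *J. London Math. Soc.*, vol. s2-17, no. 2, pp. 345–355, 1978.

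[15] M. Sanz, D. Pérez-García, M. M. Wolf, and J. I. Cirac, "A quantum version of Wielandt's inequality," arXiv:0909.5347, 2009.

[16] R. A. Howard and J. E. Matheson, "Risk-sensitive Markov decision processes," *Management Science*, vol. 18, no. 7, 1972.

[17] V. D. Blondel and Y. Nesterov, "Polynomial-time computation of the joint spectral radius for some sets of nonnegative matrices," *SIAM J. Matrix Anal. Appl.*, vol. 31, no. 3, 2009.

[18] V. S. Borkar, "Risk-sensitive control, single controller games and linear programming," arXiv:2310.17277, 2023.

[19] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, 1956.

[20] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Machine Learning*, vol. 32, 1998.

[21] V. Bruyère, E. Filiot, M. Randour, and J.-F. Raskin, "Meet your expectations with guarantees: Beyond worst-case synthesis in quantitative games," *Information and Computation*, vol. 254, 2017.

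[22] A. Sahai, "Stabilization using both noisy and noiseless feedback," arXiv:cs/0610141, 2006.

[23] E. Altman, *Constrained Markov Decision Processes*. CRC Press, 1999.

[24] R. C. Lyndon and P. E. Schupp, *Combinatorial Group Theory*. Springer, 1977.
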